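\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{sdef}{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{sass}{Assumption}{\bfseries}{\rmfamily}
\spnewtheorem{snot}{Notation}{\bfseries}{\rmfamily}

\newcommand{\BD}{\ensuremath{\mathrm{BD}^{\supset,\mathsf{F}}}}
\newcommand{\FOCL}{\ensuremath{\mathrm{FOCL}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lit}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\sA}{\mathbf{A}}
\newcommand{\sB}{\mathbf{B}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\False}{\mathsf{F}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\fv}{\mathsf{v}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\fq}{\mathsf{q}}
\newcommand{\cneg}{{\sim}}
\newcommand{\tp}{\mathrm{tp}}

\titlerunning{On Deciding Whether Two Matrices Define the Same Logic}

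\begin{document}

\title{On Deciding Whether Two Finite Matrices \\
       Define the Same First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
The expansion \BD\ of first-order Belnap-Dunn logic is one of many logics
defined by a finite matrix that is normal, i.e.\ classical with regard to
designation for all logical symbols except negation.
This paper asks whether it can be decided if the logic of one such matrix
is contained in, or equal to, the logic of another.
Given infinitely many predicate symbols of each arity, the answer depends
on the equality predicate.
With equality, both problems are shown to be decidable, by means of the
Hales-Jewett theorem.
Without equality and without function symbols of positive arity, both are
shown to be $\mathrm{\Pi}^0_2$-complete, even for classically closed
paradefinite matrices.
In the latter setting, containment in one fixed four-valued logic is
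already $\mathrm{\Pi}^0_2$-complete, whereas containment in \BD\ and
containment in classical logic remain decidable.
\keywords{Belnap-Dunn logic \and logical matrix \and paradefinite logic
\and equality \and decidability \and Hales-Jewett theorem}
\end{abstract}

\section{Introduction}
\label{INTRO}

In~\cite{Mid23}, Middelburg studies \BD, first-order Belnap-Dunn logic
with an implication connective and a falsity connective.
Much of that study consists of comparing logics that are given by
matrices.
\BD\ is contained in the version \FOCL\ of classical logic with the same
language, it is set apart from a large family of other four-valued logics,
and it is observed that altering its truth functions alters the logic.
Within that family, logics are easy to tell apart, because the truth value
of a formula $A$ is fixed by which of $A$ and $\neg A$ are designated.
With more truth values, different matrices may define the same logic.
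This paper is about the question whether such comparisons can always be
carried out by an algorithm.

We consider the finite matrices that are \emph{normal}.
This means that, like the matrix of \BD, they treat all logical symbols
other than negation classically as far as designation is concerned.
It is pointed out in~\cite{Mid23} that authors differ on whether a
first-order logic has equality, whether it has function symbols of
positive arity, and whether its consequence relation admits free
variables.
For our question, the last choice is irrelevant, but the first one changes
the answer.
Assuming infinitely many predicate symbols of each arity, we prove the
following about finite normal matrices:
\begin{itemize}
\item
with equality, containment of one logic in another amounts to the
existence of a certain map between the sets of truth values, and so
containment and sameness are decidable (Theorem~\ref{thm-eq});
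\item
for containment in \BD\ or in \FOCL, the same criterion is correct with or
without equality (Theorem~\ref{thm-bd});
\item
without equality and function symbols of positive arity, containment and
sameness are $\mathrm{\Pi}^0_2$-complete, and so is containment in one
particular member of the four-valued family of~\cite{Mid23}
(Theorem~\ref{thm-noeq} and Corollary~\ref{cor-noeq}).
\end{itemize}
Thus, adding equality to the language turns an undecidable problem into a
decidable one, although each of the logics compared is itself undecidable.

For propositional logics, the question has a long history.
Kalicki~\cite{Kal52} showed that it is decidable whether two finite
matrices have the same tautologies, and the same holds for consequence
relations (see e.g.~\cite{Dev13,CFM24}).
Caleiro, Filipe, and Marcelino~\cite{CFM24} showed that decidability is
lost for non-deterministic matrices.
All matrices in this paper are deterministic.
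First-order matrices of the kind used here have long been
known~\cite{HT77,Car87}, but to our knowledge the problem of comparing
their logics algorithmically has not been addressed.

Section~\ref{MATRICES} introduces the logics concerned, and
Section~\ref{SIMULATIONS} introduces the criterion for containment.
The three results are presented in Sections~\ref{EQUALITY},
\ref{SELECTIVE}, and~\ref{NO-EQUALITY}.
Section~\ref{CONCLUSIONS} mentions the origin of the techniques used and
what is left open.
The three theorems are proved in appendices.

\section{Normal Matrices and Their Logics}
\label{MATRICES}

The definitions in this section are those of~\cite{Mid23}, with an
arbitrary finite matrix in place of the matrix of \BD\ and with equality
optional.

\subsection{Language}

Formulas are built as usual with the logical symbols $\False$, $\neg$,
$\wedge$, $\vee$, $\supset$, $\forall$, and $\exists$.
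\begin{sass}
\label{ass-alphabet}
Every alphabet is countable and has infinitely many variables and, for
each $n \geq 0$, infinitely many predicate symbols of arity $n$.
It may or may not have function symbols and the equality predicate $=$.
\end{sass}
\begin{snot}
We write $\cneg A$ for $A \supset \False$.
The empty disjunction is $\False$ and the empty conjunction is
$\cneg \False$.
\end{snot}

\subsection{Matrices}

\begin{sdef}
A \emph{matrix} $\M$ consists of a finite set $V_\M$ of \emph{truth
values}, a set $D_\M \subseteq V_\M$ of \emph{designated} values, an
operation on $V_\M$ for each connective, and a function from the non-empty
subsets of $V_\M$ to $V_\M$ for each quantifier.
We denote these \emph{truth functions} by the logical symbols themselves.
$\M$ is \emph{normal} if, writing $D$ for $D_\M$, we have
$\False \notin D$ and
\[
\begin{array}{r@{\;\;}c@{\;\;}l@{\qquad}r@{\;\;}c@{\;\;}l}
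a \wedge b \in D & \text{iff} & a \in D \text{ and } b \in D, &
\forall(S) \in D & \text{iff} & S \subseteq D, \\
a \vee b \in D & \text{iff} & a \in D \text{ or } b \in D, &
\exists(S) \in D & \text{iff} & S \cap D \neq \emptyset, \\
a \supset b \in D & \text{iff} & a \notin D \text{ or } b \in D.
\end{array}
\]
$\M$ is \emph{classically closed} if it has the two-valued matrix of
\FOCL\ as a submatrix.
$\M$ is \emph{paradefinite} if there are $a,b \in V_\M$ with
$a, \neg a \in D$ and $b, \neg b \notin D$.
\end{sdef}

The matrix of \BD\ has the values $\vt,\vf,\vb,\vn$, of which $\vt$ and
$\vb$ are designated.
Negation swaps $\vt$ and $\vf$ and fixes $\vb$ and $\vn$.
In the lattice with top $\vt$, bottom $\vf$, and $\vb,\vn$ incomparable,
$\wedge$ and $\forall$ are the infimum, $\vee$ and $\exists$ are the
supremum, and $\False = \vf$.
Finally, $a \supset b$ is $b$ if $a$ is designated and $\vt$ otherwise.
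We also need a second four-valued matrix.
\begin{sdef}
$\Lit$ is the normal matrix that has the same values, designated values,
and negation as the matrix of \BD, and whose other truth functions take
only the values $\vt$ and $\vf$.
\end{sdef}
$\Lit$ is paradefinite, and it is regular and classically closed in the
sense of~\cite{Mid23}.
Its propositional part is one of the literal-paraconsistent and
literal-paracomplete matrices of~\cite{LM06}.

\subsection{Logical consequence}

\begin{sdef}
An \emph{$\M$-structure} $\sA$ has a non-empty domain $U$, interprets
function symbols as usual, and interprets each $n$-ary predicate symbol by
a map $U^n \to V_\M$.
If $=$ is present, its value at $(d,d')$ must be designated iff $d = d'$.
The value of a formula under an assignment $\alpha$ is computed with the
truth functions, a quantifier on $x$ being applied to the set of values
that its scope takes as $x$ ranges over $U$.
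The \emph{theory} of $(\sA,\alpha)$ is the set of formulas with a
designated value.
Such a set is called an \emph{$\M$-theory}.
For sets of formulas $\Gamma$ and $\Delta$, $\Gamma \models_\M \Delta$ iff
every $\M$-theory that includes $\Gamma$ meets $\Delta$.
\end{sdef}
For a fixed alphabet, the \emph{containment problem} is to determine, for
given normal matrices $\M$ and $\N$, whether
${\models_\M} \subseteq {\models_\N}$.
The \emph{sameness problem} is to determine whether
${\models_\M} = {\models_\N}$.

\begin{proposition}
\label{prop-theories}
${\models_\M} \subseteq {\models_\N}$ iff every $\N$-theory is an
$\M$-theory.
\end{proposition}
\begin{proof}
The if part is immediate.
For the converse, note that a set $\Gamma$ with complement $\Delta$ is an
$\M$-theory iff $\Gamma \not\models_\M \Delta$, and likewise for $\N$.
\qed
\end{proof}

We will use the familiar \emph{classical translation} of a finite-valued
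logic.
Replace each predicate symbol $P$ by classical predicate symbols $P^a$
($a \in V_\M$), subject to axioms saying that they partition the tuples
and, for $=$, that the condition on equality is met.
Then a classical formula $A^a$ expressing that $A$ has value $a$ is
obtained by recursion.
For a quantifier $Q$,
\[
(Q x\, A)^a \;=\;
\bigvee_{S \,:\, Q(S) = a}
\Bigl( \bigwedge_{b \in S} (\exists x\, A^b) \wedge
       \forall x \bigvee_{b \in S} A^b \Bigr).
\]
It follows that $\models_\M$ is compact, that its restriction to finite
sets is recursively enumerable uniformly in $\M$, and that every
$\M$-theory comes from a countable structure.

In a normal matrix, a formula without $\neg$ is designated iff it is
classically true when the designated atomic formulas are taken as true.
In particular, $\cneg$ acts as classical negation.
By compactness, $\Gamma \models_\M \Delta$ iff the universal closure of
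$\bigwedge \Gamma' \supset \bigvee \Delta'$ is valid for some finite
$\Gamma' \subseteq \Gamma$ and $\Delta' \subseteq \Delta$.
So the two problems do not change if only sentences, only single
conclusions, or only valid sentences are considered.

\section{Simulations}
\label{SIMULATIONS}

The simplest way to turn an $\N$-structure into an $\M$-structure is to
apply a map $s \colon V_\N \to V_\M$ to the values of all predicates.
We describe when this preserves theories.

\begin{sdef}
The \emph{shape} of a formula is obtained by replacing each atomic formula
by $\bullet$ and erasing the variables after the quantifiers.
For $s \colon V_\N \to V_\M$ and a shape $\sigma$, the set
$\R_s(\sigma) \subseteq V_\N \times V_\M$ is defined by
\begin{align*}
\R_s(\bullet) &= \{ (a,s(a)) \mid a \in V_\N \}, \\
\R_s(\False) &= \{ (\False,\False) \}, \\
\R_s(\neg \sigma) &= \{ (\neg a, \neg b) \mid (a,b) \in \R_s(\sigma) \},\\
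\R_s(\sigma \diamond \tau) &=
 \{ (a \diamond a', b \diamond b') \mid
    (a,b) \in \R_s(\sigma),\ (a',b') \in \R_s(\tau) \}, \\
\R_s(Q \sigma) &=
 \{ (Q(\pi_1 S), Q(\pi_2 S)) \mid
    \emptyset \neq S \subseteq \R_s(\sigma) \},
\end{align*}
where $\diamond$ is a binary connective, $Q$ is a quantifier, and
$\pi_1,\pi_2$ are the projections.
The map $s$ is a \emph{simulation of $\N$ in $\M$} if, for every $\sigma$
and every $(a,b) \in \R_s(\sigma)$, we have $a \in D_\N$ iff $b \in D_\M$.
\end{sdef}

\begin{proposition}
\label{prop-sim}
Let $\M$ and $\N$ be normal matrices.
\begin{enumerate}
\item
It is decidable whether there is a simulation of $\N$ in $\M$.
\item
If there is one, then ${\models_\M} \subseteq {\models_\N}$ for every
alphabet.
\item
Suppose that $s \colon V_\N \to V_\M$ is not a simulation, and let $U$ be
a set with $|V_\N| \cdot |V_\M|$ elements.
Then there are a sentence $A_s$ without equality and function symbols and
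an $\N$-valued interpretation $I_s$ of its predicate symbols on $U$ such
that $A_s$ is designated under exactly one of $I_s$ (in $\N$) and
$s \circ I_s$ (in $\M$).
\end{enumerate}
\end{proposition}
\begin{proof}
(1)
There are finitely many maps $s$.
For each of them, the family of all sets $\R_s(\sigma)$ is the closure of
$\{\R_s(\bullet),\R_s(\False)\}$ under six computable operations on the
finite powerset of $V_\N \times V_\M$.

(2)
A simulation $s$ preserves and reflects designation.
So applying it to an $\N$-structure gives an $\M$-structure, also in the
presence of equality.
By induction, the pair of values of a formula of shape $\sigma$ in these
two structures lies in $\R_s(\sigma)$.
Hence the theories agree, and Proposition~\ref{prop-theories} applies.

(3)
We show that, for all $\sigma$, $k \geq 0$, and
$g \colon U^k \to \R_s(\sigma)$, there are a formula $A(x_1,\ldots,x_k)$
and an interpretation $I$ such that the pair of values of $A$ at $\bar u$
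under $I$ and $s \circ I$ is $g(\bar u)$.
For $\bullet$, take $P(x_1,\ldots,x_k)$ with $I(P) = \pi_1 \circ g$.
For a connective, decompose $g$ pointwise and use disjoint sets of
predicate symbols for the arguments.
For $Q \sigma$, choose for each $\bar u$ a set $S$ that yields
$g(\bar u)$, let $g'(\bar u,\cdot)$ map $U$ onto $S$, and put $Q x_{k+1}$
in front of the formula for $g'$.
Now take $k = 0$ and a pair that violates the simulation condition.
\qed
\end{proof}

The sets $\R_s(\sigma)$ have to be kept apart for different shapes,
because a quantifier only collects values of a single formula.
For this reason, a logic can be contained in \FOCL\ although no submatrix
of its matrix maps homomorphically onto the classical matrix.
\begin{example}
Let $\M$ be the normal matrix on $\{0,1\} \times \{0,1,2\}$ with $(i,k)$
designated iff $i = 1$, in which $\False$, $\wedge$, $\vee$, and $\supset$
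yield second component $0$, the quantifiers yield second component $1$ if
all members of their argument have the same second component and $2$
otherwise, $\neg (i,k) = (1-i,k)$ for $k < 2$, and $\neg (i,2) = (i,2)$.
Let $s(\vt) = (1,0)$ and $s(\vf) = (0,0)$.
The $\M$-values in any one set $\R_s(\sigma)$ share a second component
less than $2$.
So $s$ is a simulation of the classical matrix in $\M$.
Yet every submatrix of $\M$ contains $(0,0)$, hence $(0,1)$, and hence
$(0,2)$, which is its own negation.
\end{example}

\section{Comparison of Logics with Equality}
\label{EQUALITY}

An $\M$-structure with the same theory as a given $\N$-structure need not
arise from a map between truth values.
It may have another domain, and it may render one value of $\N$ by
different values of $\M$ at different tuples.
With equality, this freedom does not give rise to any further
containments.

\begin{theorem}
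\label{thm-eq}
Let the alphabet contain equality, and let $\M$ and $\N$ be normal
matrices.
Then ${\models_\M} \subseteq {\models_\N}$ iff there is a simulation of
$\N$ in $\M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{APP-EQ}.
\qed
\end{proof}
In the proof, equality serves to fix a finite domain.
On that domain, any rendering of a suitable predicate of very large arity
is given by a single map $s$ on one of its substitution instances.

\begin{corollary}
\label{cor-eq}
For alphabets with equality, the containment problem and the sameness
problem are decidable, and their answers do not depend on the function
symbols in the alphabet.
\end{corollary}

\section{Comparison with \BD\ and \FOCL}
\label{SELECTIVE}

Equality can be dispensed with if the connectives of $\N$ allow for
definitions by cases.

\begin{sdef}
A normal matrix is \emph{selective} if it has a value $\vt$ such that, for
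all values $a$ and $b$, we have $\vt \wedge b = b \wedge \vt = b$, and
$a \supset b$ is $b$ if $a$ is designated and $\vt$ otherwise.
\end{sdef}

\begin{theorem}
\label{thm-bd}
Let $\M$ be a normal matrix and $\N$ be a selective matrix.
Then, for every alphabet, ${\models_\M} \subseteq {\models_\N}$ iff there
is a simulation of $\N$ in $\M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{APP-BD}.
\qed
\end{proof}

The matrix of \BD\ is selective, and so are its two three-valued
submatrices and the matrix of \FOCL.
\begin{corollary}
It is decidable whether the logic of a given normal matrix is contained in
\BD, and whether it is contained in \FOCL.
The answers are the same for all alphabets.
\end{corollary}

\section{Comparison of Logics without Equality}
\label{NO-EQUALITY}

The matrix $\Lit$ is not selective, and for it the situation is entirely
different.
We write $\varphi_e$ for the $e$th partial recursive function.

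\begin{theorem}
\label{thm-noeq}
Let the alphabet contain neither equality nor function symbols of positive
arity.
From $e \in \Nat$, one can compute normal, classically closed,
paradefinite matrices $\M_e$ and $\M'_e$ such that the following are
equivalent:
\begin{enumerate}
\item $\varphi_e$ is total;
\item ${\models_{\M_e}} = {\models_{\M'_e}}$;
\item ${\models_{\M_e}} \subseteq {\models_\Lit}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{APP-NOEQ}.
\qed
\end{proof}
A matrix cannot see which predicate symbols and variables occur in a
formula.
In the proof, the truth values carry finitely many extra flags.
Without equality, the elements of a domain can be duplicated infinitely
often, and the flags can then be placed so that the quantifiers recover
enough of this syntactic information to evaluate a prescribed classical
sentence.

\begin{corollary}
\label{cor-noeq}
For alphabets as in Theorem~\ref{thm-noeq}, the sameness problem, the
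containment problem, and the containment problem with $\N = \Lit$ are
$\mathrm{\Pi}^0_2$-complete, also when restricted to classically closed
paradefinite matrices.
\end{corollary}
\begin{proof}
By compactness, containment is an inclusion between two recursively
enumerable sets, which is a $\mathrm{\Pi}^0_2$ condition.
Totality of $\varphi_e$ is $\mathrm{\Pi}^0_2$-complete
(see e.g.~\cite{Soa87}).
\qed
\end{proof}

It also follows that a logic without equality does not determine its
version with equality.
\begin{corollary}
There are two normal, classically closed, paradefinite matrices that
define the same logic for alphabets as in Theorem~\ref{thm-noeq}, but
different logics once equality is added.
\end{corollary}
\begin{proof}
The set of all $e$ for which $\M_e$ and $\M'_e$ define the same logic with
equality is decidable.
By Theorem~\ref{thm-eq}, Proposition~\ref{prop-sim}(2), and
Theorem~\ref{thm-noeq}, it is included in the set of all $e$ for which
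$\varphi_e$ is total.
The latter set is undecidable, so the inclusion is proper.
\qed
\end{proof}

\section{Concluding Remarks}
\label{CONCLUSIONS}

For finite normal matrices, the decidability of comparing propositional
logics has been shown to carry over to first-order logics with equality,
and to fail for first-order logics without equality and function symbols
of positive arity.
In the latter setting, two members of the family of four-valued, regular,
classically closed logics of~\cite{Mid23} behave very differently:
containment in \BD\ is decidable, and containment in the logic of $\Lit$
is $\mathrm{\Pi}^0_2$-complete.

The following ingredients of the proofs come from elsewhere:
\begin{itemize}
\item
Lemma~\ref{lem-hj} is a form of the induced Hales-Jewett theorem
(see~\cite{DRV82}), and its proof follows the idea of the partite lemma of
Ne\v{s}et\v{r}il and R\"odl~\cite{NR89};
\item
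the strategy of obtaining decidability by making an unknown map uniform
with a Ramsey argument is used, for another problem, in~\cite{BPT13};
\item
Lemma~\ref{lem-two} is a special case of the theory of minimal sets of
Hobby and McKenzie~\cite{HM88};
\item
the types in Appendix~\ref{APP-NOEQ} are a variant of Hintikka's
constituents~\cite{Hin53}.
\end{itemize}

Three cases are not settled here.
The first is that of alphabets with function symbols of positive arity but
without equality, where only Theorem~\ref{thm-bd} applies.
The second is that of alphabets with a bound on the arity of predicate
symbols, which Assumption~\ref{ass-alphabet} excludes.
The third is that of matrices that are not normal, in the presence of
equality.

\appendix

\section{Proof of Theorem~\ref{thm-eq}}
\label{APP-EQ}

We have to show that, with equality, containment implies the existence of
a simulation.
The proof rests on one combinatorial lemma.

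A \emph{line} is a map $f \colon X \to X^n$ each component of which is
the identity or a constant, with at least one component the identity.
The Hales-Jewett theorem~\cite{HJ63} states that, for all finite non-empty
sets $B$ and $W$, there is an $n$ such that for every
$h \colon B^n \to W$ there is a line $f \colon B \to B^n$ with $h \circ f$
constant.

\begin{lemma}
\label{lem-hj}
Let $X$, $V$, and $W$ be finite non-empty sets and let
$v \colon X \to V$.
There are $n$ and $w \colon X^n \to V$ such that, for every
$h \colon X^n \to W$, there are a line $f \colon X \to X^n$ and a map
$s \colon V \to W$ with $w \circ f = v$ and $h \circ f = s \circ v$.
\end{lemma}
\begin{proof}
We first deal with a single $a \in v(X)$.
Let $B = v^{-1}(a)$ and take $n$ from the Hales-Jewett theorem for $B$ and
$W$.
Put $w(\bar x) = a$ if $\bar x \in B^n$.
Otherwise, put $w(\bar x) = v(x_i)$, where $x_i$ is the first entry of
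$\bar x$ outside $B$.
Every line $B \to B^n$ extends to a line $f \colon X \to X^n$ with the
same constants, and then $w \circ f = v$.
So, for every $h$, there is a line $f$ such that $w \circ f = v$ and
$h \circ f$ is constant on $v^{-1}(a)$.
Note that $w$ and $v$ have the same range.

Now let $v(X) = \{a_1,\ldots,a_r\}$ and $(X_0,v_0) = (X,v)$.
Let $(X_i,v_i)$ result from applying this construction to
$(X_{i-1},v_{i-1})$ and $a_i$.
Then $X_r$ is a power of $X$, and we take $w = v_r$.
Given $h$, choose successively, for $i = r,\ldots,1$, lines
$f_i \colon X_{i-1} \to X_i$ such that $v_i \circ f_i = v_{i-1}$ and
$h \circ f_r \circ \cdots \circ f_i$ is constant on $v_{i-1}^{-1}(a_i)$.
Then $f = f_r \circ \cdots \circ f_1$ is a line, $w \circ f = v$, and
$h \circ f$ is constant on each $v^{-1}(a_i)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-eq}]
The if part is Proposition~\ref{prop-sim}(2).
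Suppose that ${\models_\M} \subseteq {\models_\N}$ and that there is no
simulation.
Take $U$ and, for each $s \colon V_\N \to V_\M$, $A_s$ and $I_s$ as in
Proposition~\ref{prop-sim}(3).
Take new variables $z_u$ ($u \in U$) and an assignment $\alpha$ with
$\alpha(z_u) = u$.

The interpretations $I_s$ together consist of finitely many maps
$U^j \to V_\N$.
For sufficiently large $k$, there is a single $v \colon U^k \to V_\N$ from
which each of them is obtained by fixing the last $k-j$ arguments.
Using the variables $z_u$ for the fixed arguments, we can therefore assume
that each $A_s$ is a formula with a single, $k$-ary, predicate symbol $P$
and free variables among the $z_u$, and that under $\alpha$ it is
designated for exactly one of the interpretations $v$ and $s \circ v$ of
$P$.

Apply Lemma~\ref{lem-hj} with $X = U^k$, $V = V_\N$, and $W = V_\M$ to
obtain $w \colon U^{kn} \to V_\N$.
Let $P'$ be a predicate symbol of arity $kn$ other than $=$.
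For a line $f$, let $A_s^f$ be $A_s$ with each $P(\bar y)$ replaced by
$P'(\bar y_1,\ldots,\bar y_n)$.
Here $\bar y_i$ is $\bar y$ if the $i$th component of $f$ is the identity,
and $z_{u_1},\ldots,z_{u_k}$ if it is the constant $(u_1,\ldots,u_k)$.
In either matrix, the value of $A_s^f$ under $\alpha$ with $P'$
interpreted by $g$ is the value of $A_s$ under $\alpha$ with $P$
interpreted by $g \circ f$.

Let $\sA$ be an $\N$-structure on $U$ that interprets $P'$ by $w$.
By Proposition~\ref{prop-theories}, some $\M$-structure $\sB$ with an
assignment $\beta$ has the same theory as $(\sA,\alpha)$.
This theory contains $\forall x \bigvee_{u} x = z_u$, and it does not
contain $z_u = z_{u'}$ for $u \neq u'$.
As $\M$ is normal, $u \mapsto \beta(z_u)$ is a bijection onto the domain
of $\sB$, and we can assume that it is the identity.
Let $h$ be the interpretation of $P'$ in $\sB$.
Take $f$ and $s$ with $w \circ f = v$ and $h \circ f = s \circ v$.
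Then $A_s^f$ is designated in exactly one of $(\sA,\alpha)$ and
$(\sB,\beta)$, which is a contradiction.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm-bd}}
\label{APP-BD}

Here the uniformity that Lemma~\ref{lem-hj} provided is obtained from the
connectives.
Let $W$ be a set of values of a normal matrix that is closed under
$\wedge$ and $\vee$.
A \emph{polynomial} is a map $W \to W$ built from one variable and
constants from $W$ with $\wedge$ and $\vee$.
It is \emph{faithful} if it preserves and reflects designation.

\begin{lemma}
\label{lem-two}
If $W$ contains both designated and non-designated values, then some
faithful polynomial takes exactly two values.
\end{lemma}
\begin{proof}
The identity is faithful.
Let $\varepsilon$ be a faithful polynomial whose range $Y$ is as small as
possible.
For each faithful $p$, the range of
$\varepsilon \circ p \circ \varepsilon$ is $Y$ by minimality, so
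$\varepsilon \circ p$ permutes $Y$.

Fix a designated $c \in Y$, let $k = |Y|!$, and put
$m_x(y) = \varepsilon(x \wedge y)$.
If $x$ is designated, then $y \mapsto x \wedge y$ is faithful, so $m_x$
permutes $Y$ and $m_x^k(c) = c$.
If $x$ is not designated, then neither is $m_x^k(c)$.
Hence $p(x) = m_x^k(c)$ is a faithful polynomial that is constant on the
designated values.
Since $\varepsilon \circ p$ permutes $Y$, there is only one designated
value in $Y$.
The dual argument, with $\vee$, shows that there is only one
non-designated value in $Y$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-bd}]
Suppose again that ${\models_\M} \subseteq {\models_\N}$ and that there is
no simulation.
Take all $A_s$ and $I_s$ as in Proposition~\ref{prop-sim}(3), on one
domain and with disjoint sets of predicate symbols.
Let $\sA$ be an $\N$-structure that extends all $I_s$ and in which, for
each $a \in V_\N$:
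\begin{itemize}
\item
a new proposition symbol $p_a$ has value $a$;
\item
for each $P$ occurring in some $A_s$, a new predicate symbol $P_a$ is
designated exactly at the tuples where $P$ has value $a$.
\end{itemize}
By Proposition~\ref{prop-theories}, there is an $\M$-structure $\sB$ in
which the same sentences are designated.
In particular, in $\sB$ too, exactly one of the $P_a$ is designated at
each tuple.

Let $W$ be the set of values that formulas take in $\sB$ under arbitrary
assignments.
By renaming variables apart, we see that $W$ is closed under $\wedge$ and
$\vee$.
Lemma~\ref{lem-two} gives a faithful polynomial $\varepsilon$ with two
values, say $1 \in D_\M$ and $0 \notin D_\M$.
Let $b_1,\ldots,b_r$ be the constants in a term for $\varepsilon$.
Choose formulas $B_1,\ldots,B_r$, whose free variables $\bar z$ occur in
no $A_s$, and an assignment $\beta$ in $\sB$ that gives each $B_i$ the
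value $b_i$.
Let $\varepsilon[C]$ be the formula obtained from the term by putting $C$
for the variable and $B_i$ for $b_i$.
Let $B$ be the conjunction of the $B_i$ with $b_i \in D_\M$ and the
$\cneg B_i$ with $b_i \notin D_\M$.
By normality, in $\sA$ as well as in $\sB$, whenever $B$ is designated,
$\varepsilon[C]$ is designated iff $C$ is.

With a fixed order and bracketing of the conjunctions, put
\[
P^*(\bar y) =
 \bigwedge_{a \in V_\N} \bigl( \varepsilon[P_a(\bar y)] \supset p_a \bigr),
\qquad
s(a) = \bigwedge_{a' \in V_\N} \bigl( \delta_{a,a'} \supset p_{a'}^\sB \bigr).
\]
Here $\delta_{a,a'}$ is $1$ if $a = a'$ and $0$ otherwise, and $s(a)$ is
computed in $\M$.
Because $\N$ is selective, $P^*(\bar y)$ has the same value in $\sA$ as
$P(\bar y)$ whenever $B$ is designated.
In $\sB$, with $\bar z$ assigned as in $\beta$, $P^*(\bar y)$ has value
$s(a)$ wherever $P_a(\bar y)$ is designated.

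For this map $s$, let $A^*$ be $A_s$ with each $P(\bar y)$ replaced by
$P^*(\bar y)$.
The classical translation gives a sentence $E$ in the symbols $P_a$,
without $\neg$, which expresses that $A_s$ is designated in $\M$ when each
$P$ is given the value $s(a)$ wherever $P_a$ holds.
In $\sA$, the sentence $E$ is designated iff $A_s$ is designated under
$s \circ I_s$.
So, by the choice of $A_s$, the sentence
\[
\forall \bar z\,
\bigl( B \supset ((A^* \vee E) \wedge \cneg (A^* \wedge E)) \bigr)
\]
is designated in $\sA$, and hence in $\sB$.
However, in $\sB$ under $\beta$, the formula $B$ is designated, and $A^*$
is designated iff $E$ is.
This is a contradiction.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm-noeq}}
\label{APP-NOEQ}

First, totality is expressed by means of a classical sentence.
Then the matrices are defined and two lemmas on storing information in
flags are proved.
The equivalences are established last.

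\subsection{A classical sentence}

A \emph{path} in a binary relation $H$ is a sequence $a_0,a_1,\ldots$, not
necessarily of distinct elements, with $H(a_i,a_{i+1})$ for all
consecutive entries.
An atomic formula is \emph{ascending} if it has the form
$R(x_{i_1},\ldots,x_{i_r})$ with $r \geq 1$ and $i_1 < \cdots < i_r$.

\begin{lemma}
\label{lem-theta}
From $e$, one can compute a classical prenex sentence
$\theta = Q_1 x_1 \cdots Q_n x_n\, \psi$ without equality, with only
ascending atomic formulas and with a binary predicate symbol $H$, such
that:
\begin{itemize}
\item
if $\varphi_e$ is total, then every model of $\theta$ has an infinite
$H$-path;
\item
otherwise, $\theta$ has a model on $\Nat$ in which the length of the
$H$-paths is bounded.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T(x)$ be a $\mathrm{\Sigma}_1$ formula defining the domain of
$\varphi_e$.
With new symbols $c$, $I$, and $H$, take the conjunction of Robinson
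arithmetic, $\neg T(c)$, $I(0)$, and
\[
\forall x\, \bigl( I(x) \wedge x \neq c \supset I(Sx) \wedge H(x,Sx) \bigr).
\]
If $\varphi_e$ is total, then $c$ differs from all numerals by
$\mathrm{\Sigma}_1$-completeness, so the numerals form an infinite
$H$-path.
If $\varphi_e(k)$ is undefined, take the standard model with $c = k$,
$I = \{0,\ldots,k\}$, and $H = \{(i,i+1) \mid i < k\}$.
Both properties are retained when function symbols are replaced by their
graphs and equality by a congruence in the usual way.

Next, take a new binary symbol $E$ and replace each atomic formula
$R(y_1,\ldots,y_r)$ by
$\exists z_1 \cdots \exists z_r\,
 (\bigwedge_i E(y_i,z_i) \wedge R(z_1,\ldots,z_r))$.
Add the conjunct $\forall y\, \exists y'\, E(y,y')$ and, for each argument
place of each old symbol $R$, the conjunct
\[
\forall \bar u\, \forall y\, \forall y'\, \forall \bar v\,
\bigl( E(y,y') \supset
 (R(\bar u,y,\bar v) \leftrightarrow R(\bar u,y',\bar v)) \bigr).
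\]
These conjuncts hold if $E$ is the identity, and they make each
replacement equivalent to the formula replaced.
Now the arguments of each atomic formula are distinct variables, listed in
the order in which their quantifiers are nested.
Conversion to prenex form preserves that order.
\qed
\end{proof}

We write $\psi$ as $\psi(C_1,\ldots,C_m)$, where the $C_j$ are ascending
atomic formulas.
By adding formulas on which $\psi$ does not depend, we arrange that
\[
C_1 = H(x_1,x_2), \qquad C_2 = X(x_1), \qquad C_3 = X(x_2)
\]
for a new unary symbol $X$.
Let $R_j$ be the predicate symbol of $C_j$ and
$J_j \subseteq \{1,\ldots,n\}$ be the set of indices of its variables.
We will use one more variable, $x_0$.

\subsection{The matrices}

The \emph{channels} are $0$ and the pairs $(j,w)$ with $1 \leq j \leq m$
and $w \in \{1,2\}$.
The \emph{flags} are $\fv$, $\fp$, $\fq$, and the triples $(c,K,\bar w)$
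with $c$ a channel, $K \subseteq \{1,\ldots,n\}$, and
$\bar w \in \{1,2\}^{|K|}$.
A \emph{letter} is a set of flags.
A \emph{word} is a sequence of at least one and at most $m$ letters, and
it is \emph{full} if it has $m$ letters.
Letters are identified with words of length one.

The \emph{type} of a function $g$ on $U^r$, where $U \neq \emptyset$, is
its value if $r = 0$, and otherwise
\[
\tp(g) = \{ \tp(g(d,\cdot)) \mid d \in U \}.
\]
A \emph{type of depth $r$}, where $1 \leq r \leq n+1$, is the type of an
$r$-ary function whose values are full words.
So it is an $r$-fold nested non-empty set of full words, and there are
finitely many of them.

Let $g(x_0,\ldots,x_n)$ be a function whose values are full words, and let
$g_j$ be its $j$th letter.
We define some conditions on $g$ that depend only on $\tp(g)$ and can be
decided from it.

We number the levels of nesting in $\tp(g_j)$ from $0$ (outermost) to $n$,
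so that level $i$ corresponds to $x_i$, and we keep this numbering in the
members of $\tp(g_j)$.
The variable $x_i$ is \emph{active} in $g_j$ if some set at level $i$ has
more than one element.
It is \emph{$\fv$-active} if this is so after all flags but $\fv$ have
been erased.
A variable on which $g_j$ does not depend is not active.

For a flag $\phi$, let $\phi_j$ be the statement that $g_j$ has flag
$\phi$.
Consider a statement built from these with classical connectives and
quantifiers, in which the indices of the quantified variables increase
along each branch.
A variable that is skipped on a branch is taken to be existentially
quantified just before the next quantifier or atomic statement.
By induction, the truth of such a statement is determined by $\tp(g)$.
Likewise, if $x_0,\ldots,x_i$ are given values $d_0,\ldots,d_i$ and only
later variables are quantified, it is determined by
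$\tp(g(d_0,\ldots,d_i,\cdot))$.
For a channel $c$ and $K = \{i_1 < \cdots < i_r\}$, put
\[
\rho^c_K(j) \;=\;
\bigwedge_{w_1 \in \{1,2\}} \exists x_{i_1} \cdots
\bigwedge_{w_r \in \{1,2\}} \exists x_{i_r}\; (c,K,w_1 \ldots w_r)_j\,.
\]
The conditions are the following.
\begin{description}
\item[Dep:]
$x_0$ is $\fv$-active in every $g_j$, and $x_1$ is $\fv$-active in $g_2$.
\item[Fit:]
for each $j$, no $x_i$ with $i \notin J_j \cup \{0\}$ is active in $g_j$;
and if $R_j = R_k$, then, for every $d$, the types $\tp(g_j(d,\cdot))$ and
$\tp(g_k(d,\cdot))$ become equal when the singleton braces at the levels
outside $J_j$ and $J_k$, respectively, are removed.
\item[Mod:]
$\exists x_0\, Q_1 x_1 \cdots Q_n x_n\, \psi(\fv_1,\ldots,\fv_m)$.
\item[Path:]
$\exists x_0\, \bigl( (\exists x_1\, \fp_2) \wedge
 \forall x_1\, (\fp_2 \supset \exists x_2\, (\fv_1 \wedge \fp_3)) \bigr)$.
\item[Free:]
some letter in some value of $g$ has flag $\fq$.
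\item[Mark:]
$\bigwedge_{w \in \{1,2\}} \exists x_0
 \bigwedge_{j=1}^m \rho^{(j,w)}_{K_j}(j)$,
where $K_j$ is the set of all $i \geq 1$ such that $x_i$ is active in
$g_j$.
\end{description}
A type of depth $n+1$ is \emph{deviant} if it satisfies Dep and at least
one of the following:
\begin{enumerate}
\item[(a)] Mark holds;
\item[(b)] Fit and Mod hold, and Path and Free do not hold.
\end{enumerate}

The values of $\M'_e$ are $\vt$, $\vf$, the words, and the types of depths
$1,\ldots,n+1$, these sets being taken as disjoint.
The designated values are $\vt$ and the words and types in which every
letter has flag $\fv$.
The truth functions are as follows:
\begin{itemize}
\item
if $a$ is a word that is not full and $b$ is a letter, then $a \wedge b$
is the word $ab$;
\item
if $S$ consists of full words only, or of types of a single depth
$r \leq n$ only, then $\forall(S)$ is the type $S$;
\item
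in all other cases, $\False$, $\wedge$, $\vee$, $\supset$, $\forall$, and
$\exists$ yield $\vt$ or $\vf$, as normality requires;
\item
if $a$ is a letter, then $\neg a = a$;
\item
if $a$ is a deviant type, then $\neg a$ is $\vt$ for designated $a$ and
$\vf$ otherwise;
\item
for all other values $a$, $\neg a$ is $\vf$ for designated $a$ and $\vt$
otherwise.
\end{itemize}
$\M_e$ is the submatrix of $\M'_e$ obtained by omitting the words in which
$\fq$ occurs.
All types are kept.
Both matrices are normal, classically closed, paradefinite, and computable
from $e$.

\subsection{Storing information in flags}

A \emph{pattern} is an expression $P_i(u_1,\ldots,u_r)$, where $P$ is an
$r$-ary predicate symbol, $1 \leq i \leq m$, and each argument is a
natural number or one of $x_0,\ldots,x_n$.
It will stand for the $i$th letter of the value of $P$.
A \emph{point} is a pattern without variables, and a \emph{labelling}
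assigns a letter to each point.
Under a labelling, a pattern defines a function from $\Nat^{n+1}$ to
letters, and an $m$-tuple of patterns defines a function from $\Nat^{n+1}$
to full words.
So the notions introduced above apply to them.
We write $\ell[d/x]$ for the result of substituting $d$ for $x$ in $\ell$.

\begin{lemma}
\label{lem-code}
Let $k \geq 1$ and let $S$ be a set of $k$-tuples of patterns that all
contain the variable $x$.
There are sets $S_j^w$ ($1 \leq j \leq k$, $w \in \{1,2\}$) of patterns of
the form $\kappa_j[d/x]$, with $\bar\kappa \in S$, such that a $k$-tuple
$\bar\ell$ of patterns containing $x$ is in $S$ iff, for both $w$, there
is a $d$ with $\ell_j[d/x] \in S_j^w$ for all $j$.
\end{lemma}
\begin{proof}
Choose pairwise distinct numbers $c(\bar\kappa,w)$, for
$\bar\kappa \in S$ and $w \in \{1,2\}$, such that $c(\bar\kappa,w)$
exceeds all numbers in $\bar\kappa$.
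Call $w$ the \emph{colour} of $c(\bar\kappa,w)$.
Put $S_j^w = \{ \kappa_j[c(\bar\kappa,w)/x] \mid \bar\kappa \in S \}$.
The only if part is clear.

Suppose that $\bar\ell \notin S$ and $\ell_j[d/x] \in S_j^w$ for all $j$.
If $d$ exceeds all numbers in $\bar\ell$, then it is the largest number in
each $\ell_j[d/x]$.
Then $d = c(\bar\kappa,w)$ for a single $\bar\kappa \in S$, and
$\ell_j[d/x] = \kappa_j[d/x]$ for all $j$.
As $d$ occurs in neither tuple, $\bar\ell = \bar\kappa$, which is
impossible.
So $\bar\ell$ has a largest number $d'$, and $d \leq d'$.
Then $d'$ is the largest number in some $\ell_j[d/x]$, so it has colour
$w$.
This cannot happen for both $w$.
\qed
\end{proof}

\begin{lemma}
\label{lem-store}
Let $c$ be a channel and $S$ be a set of patterns without $x_0$.
The flags of $c$ can be placed on points in such a way that, for all $K$,
a pattern whose variables are exactly the $x_i$ with $i \in K$ satisfies
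$\rho^c_K$ iff it is in $S$.
\end{lemma}
\begin{proof}
Different sets $K = \{i_1 < \cdots < i_r\}$ have different flags and can
be treated separately.
Apply Lemma~\ref{lem-code} with $k = 1$ to $x_{i_1}$ and the members of
$S$ with these variables.
Then apply it to $x_{i_2}$ and each of the two resulting sets, and so on.
This ends with a set of points for each $\bar w \in \{1,2\}^r$.
Give these points the flag $(c,K,\bar w)$.
\qed
\end{proof}
We say in this case that $S$ is \emph{stored} in $c$.

An $m$-tuple $\bar\ell$ of patterns is \emph{fitting} if:
\begin{itemize}
\item
each $\ell_j$ contains $x_0$, and its other variables have indices in
$J_j$;
\item
$\ell_2$ contains $x_1$;
\item
whenever $R_j = R_k$, renaming variables by the order-preserving bijection
$J_k \to J_j$ turns $\ell_k$ into $\ell_j$.
\end{itemize}
A fitting tuple satisfies Fit under every labelling.
Moreover, for each value of $x_0$, its $\fv$-flags define a classical
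structure on $\Nat$ for the symbols $R_j$, and Mod says that one of these
structures is a model of $\theta$.

\subsection{The equivalences}

\begin{proof}[that 1 implies 2]
Assume that $\varphi_e$ is total.
Every $\M_e$-theory is an $\M'_e$-theory.
By Proposition~\ref{prop-theories}, it suffices to prove the converse.

\smallskip\noindent\emph{Step 1: the given structure.}
An $\M'_e$-theory comes from a structure with a countable domain $U$.
Partition $\Nat$ into infinite \emph{blocks} $N_0,N_1,\ldots$ and choose
$\pi \colon \Nat \to U$ such that each element of $U$ has infinitely many
preimages in each block.
Pull the predicates back along $\pi$, and choose preimages for the values
of the constants and variables.
As there is no equality and there are no function symbols of positive
arity, all formulas keep their values.
Call the resulting structure $\sA$.
Let $\lambda$ be the labelling that gives $P_i(\bar d)$ the $i$th letter
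of the value of $P$ at $\bar d$ if that value is a word with at least $i$
letters, and the empty letter otherwise.

\smallskip\noindent\emph{Step 2: a new labelling.}
We define a labelling $\mu$ that has the same $\fv$-flags as $\lambda$ and
no $\fq$-flags.
Its other flags are placed as follows.

In channel $0$, we store a set $G$ with the following property:
if $\ell$ and $\ell'$ are distinct patterns with the same non-empty set of
variables, of which $x$ has the least index, then there is a $d$ with
$\ell[d/x] \in G$ and $\ell'[d/x] \notin G$.
Such a set is obtained by meeting the countably many requirements one at a
time, each with a number $d$ that has not occurred so far.

Let $S$ be the set of all $m$-tuples of patterns that are deviant under
$\lambda$.
By Dep, all their patterns contain $x_0$.
We apply Lemma~\ref{lem-code} to $S$ and $x_0$, and store $S_j^w$ in
channel $(j,w)$.

It remains to place the flag $\fp$.
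A \emph{job} is a fitting tuple that satisfies Mod.
This notion depends only on the $\fv$-flags.
Give each job its own block $N_q$, such that all numbers in the job lie in
blocks with a smaller index.
By Lemma~\ref{lem-theta}, for each job $\bar\ell$ there is a value of
$x_0$ whose classical structure has an infinite $H$-path.
The $\fv$-flags depend only on images under $\pi$.
So we can take this value $c$ and the entries $c_0,c_1,\ldots$ of the path
to be pairwise distinct members of $N_q$.
Give the flag $\fp$ to the points $\ell_2[c/x_0,c_i/x_1]$, for all jobs
and all $i$, and to no others.

Then every job $\bar\ell$ satisfies Path under $\mu$, with $x_0 = c$.
For this, it suffices to show that $\ell_2[c/x_0,d/x_1]$ has flag $\fp$
only if $d$ is one of the $c_i$.
Suppose that this point equals $\ell'_2[c'/x_0,c'_i/x_1]$ for a job
$\bar\ell'$ with block $N_{q'}$.
The point contains $c$, so $q \leq q'$.
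It also contains two distinct members $c'$ and $c'_i$ of $N_{q'}$, whereas
for $q < q'$ only $d$ could lie in that block.
Hence $q = q'$, the jobs are the same, and $d = c_i$.

\smallskip\noindent
\emph{Step 3: the same tuples are deviant under $\lambda$ and $\mu$.}
First, under $\mu$, a variable $x_i$ with $i \geq 1$ is active in a
pattern iff it occurs in it.
Indeed, suppose that it occurs, and substitute any numbers for
$x_0,\ldots,x_{i-1}$.
By the choice of $G$, one value of $x_i$ then gives a member of $G$ and
another gives a non-member.
By Lemma~\ref{lem-store}, the two resulting patterns have different types
as functions of $x_{i+1},\ldots,x_n$.

Second, a tuple $\bar\ell$ that satisfies Dep and Fit under $\mu$ is
fitting.
The requirements on the occurrence of variables follow from Dep, Fit, and
the previous paragraph.
Suppose that $R_j = R_k$, and let $\ell'$ be $\ell_k$ with its variables
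renamed from $J_k$ to $J_j$.
By Fit, $\ell_j[d/x_0]$ and $\ell'[d/x_0]$ have the same type for every
$d$.
So they have the same active variables, hence the same variables, and both
or neither are in $G$.
By the choice of $G$, it follows that $\ell_j = \ell'$.

Now let $\bar\ell$ be any $m$-tuple of patterns.
Dep depends only on the $\fv$-flags.
If it fails, $\bar\ell$ is deviant under neither labelling.
Suppose that it holds.
Then alternative~(b) fails under $\mu$, because Fit and Mod would make
$\bar\ell$ a job, and jobs satisfy Path.
Moreover, $K_j$ is the set of indices of the variables of $\ell_j$ other
than $x_0$.
So, by Lemmas~\ref{lem-code} and~\ref{lem-store}, Mark holds under $\mu$
iff $\bar\ell \in S$, i.e.\ iff $\bar\ell$ is deviant under $\lambda$.

\smallskip\noindent\emph{Step 4: the new structure.}
Let $\sB$ be like $\sA$, except that if $P$ has a word of length $k$ as
value at $\bar d$, this value is replaced by
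$\mu(P_1(\bar d)) \cdots \mu(P_k(\bar d))$.
Then $\sB$ is an $\M_e$-structure.
Call two values \emph{similar} if they become equal when all flags but
$\fv$ are erased.
Similar values are both designated or both not.
We show by induction that each formula has similar values in $\sA$ and
$\sB$ under each assignment, so that the theories agree.

This holds for atomic formulas, and all truth functions respect similarity
except for $\neg$ on types of depth $n+1$.
So consider $\neg C$, where the value of $C$ in $\sA$ is a type of depth
$n+1$.
We have to show that the values of $C$ in $\sA$ and $\sB$ are both deviant
or both not.
Only $\forall$ produces types, and it raises the depth by one.
Hence, after renaming bound variables, there are two cases.

In the first case, $C$ consists of at most $n$ universal quantifiers
followed by an atomic formula whose values are types for all values of the
quantified variables.
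Those values have not been changed, so $C$ has the same value in $\sA$ and
$\sB$.

In the second case, $C = \forall x_0 \cdots \forall x_n\, C'$, where $C'$
has a full word as value for all values of $x_0,\ldots,x_n$.
Write $C'$ as $(\cdots(B_1 \wedge B_2) \wedge \cdots) \wedge B_k$, where
$k \geq 1$ and $B_1$ is not a conjunction.
By the definition of the truth functions, the values of $B_2,\ldots,B_k$
are letters and those of $B_1$ are words of length $m-k+1$.
Moreover, each $B_i$ is an atomic formula preceded by zero or more
negations, which leave its value unchanged.
Drop these negations, and replace the constants and free variables by
their values.
Replace the first atomic formula $P(\bar u)$ by the patterns
$P_1(\bar u),\ldots,P_{m-k+1}(\bar u)$, and each other atomic formula
$P(\bar u)$ by $P_1(\bar u)$.
This gives an $m$-tuple of patterns whose types under $\lambda$ and $\mu$
are the values of $C$ in $\sA$ and $\sB$.
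So Step~3 applies.
\qed
\end{proof}

\begin{proof}[that 2 implies 3]
The values $\vt$ and $\vf$, together with the words and types built from
the letters $\{\fv,\fq\}$ and $\{\fq\}$, form a submatrix of $\M'_e$.
None of its types is deviant, because Mark fails and Free holds.
Map $\{\fv,\fq\}$ to $\vb$, $\{\fq\}$ to $\vn$, the other designated
values to $\vt$, and the remaining values to $\vf$.
This map is onto $\Lit$, commutes with all truth functions, and preserves
and reflects designation.
Hence every $\Lit$-theory is an $\M'_e$-theory, and so
${\models_{\M_e}} = {\models_{\M'_e}} \subseteq {\models_\Lit}$.
\qed
\end{proof}

\begin{proof}[that 3 implies 1]
Assume that $\varphi_e$ is not total.
Take a model of $\theta$ on $\Nat$ with no $H$-path of $k$ steps, where
$k \geq 2$, and interpret $X$ in it arbitrarily.
For each $r$-ary symbol $R$ among the $R_j$, take an $(r+1)$-ary predicate
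symbol $\hat R$.
Let $\sA$ be an $\Lit$-structure on $\Nat$ in which $\hat R$ has value
$\vb$ at the tuples $(0,\bar d)$ with $R(\bar d)$ true in the model and at
the tuple $(1,0,1,\ldots,r-1)$, and value $\vn$ elsewhere.
Let $\hat C_j$ be $C_j$ with $R_j(\ldots)$ replaced by
$\hat R_j(x_0,\ldots)$, and put
\[
C = \forall x_0 \cdots \forall x_n\,
 \bigl( (\cdots(\hat C_1 \wedge \hat C_2) \wedge \cdots)
        \wedge \hat C_m \bigr).
\]

Suppose that ${\models_{\M_e}} \subseteq {\models_\Lit}$.
Then some $\M_e$-structure $\sB$ has the same designated sentences as
$\sA$.
Each of the following facts about $\sA$ is expressed by a sentence, in the
same way in all normal matrices, and so it also holds in $\sB$:
\begin{enumerate}
\item[(i)]
at each tuple, $\hat R$, $\neg \hat R$, and $\neg\neg \hat R$ are all
designated or all not;
\item[(ii)]
for each $\hat R$, there is a $d$ with $\hat R(d,\cdot)$ designated
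somewhere and a $d$ with $\hat R(d,\cdot)$ designated nowhere, and there
is a $d$ with $\hat X(d,\cdot)$ designated somewhere but not everywhere;
\item[(iii)]
for some $d$, the designated tuples of the $\hat R(d,\cdot)$ form a model
of $\theta$;
\item[(iv)]
for no $d$ do the designated pairs of $\hat H(d,\cdot)$ contain a path of
$k$ steps.
\end{enumerate}
If $a$ is not a letter, then $\neg a \in \{\vt,\vf\}$, so exactly one of
$\neg a$ and $\neg\neg a$ is designated.
Hence, by~(i), all values of the $\hat R$ in $\sB$ are letters, and the
value of $C$ in $\sB$ is a type of depth $n+1$.
This type satisfies Fit by the form of the $\hat C_j$, Dep by~(ii), and
Mod by~(iii).
It does not satisfy Path, since that would yield an infinite path,
contrary to~(iv).
It does not satisfy Free, since no letter of $\M_e$ has flag $\fq$.
So it is deviant, and in $\sB$ both or neither of $C$ and $\neg C$ are
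designated.
In $\sA$, however, the value of $C$ is $\vt$ or $\vf$, so exactly one of
them is designated.
This is a contradiction.
\qed
\end{proof}

\end{document}
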